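# Hebbian Category Learning with Fixed Symmetric Lateral Connections: the Best Worst-Case Guarantee Tends to 2/π

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks of odd sigmoid units with one layer of Hebbian weights, fixed symmetric lateral connections, and monostable activation dynamics. A category of input patterns is scored by the high gain energy of a single Hebbian cell. We construct lateral connections among \(O_\varepsilon(d)\) high gain units such that, for every set of unit length patterns in \(\mathbb R^d\) and at every stable equilibrium of learning, the categories detected by the units have on average at least \(2/\pi-\varepsilon\) times the best possible score. Conversely, for \(d\ge3\) a single set of patterns gives every network in the class a stable equilibrium at which no unit exceeds \(\frac2\pi\frac{d-1}{d-2}\) times the best score. The constant \(2/\pi\) is also the known threshold beyond which the problem is NP-hard. With weak synaptic noise the guarantee is reached, in expectation, in polynomial time. For centered patterns, we find the corresponding sharp constant for every kernel clustering criterion.

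**Keywords**—Hebbian learning, Lateral connections, Local minima, Competitive learning, Ring network, Semidefinite programming, Grothendieck inequality.

## 1. INTRODUCTION

Amari and Takeuchi (1978) proposed that nerve cells come to detect categories through Hebbian learning, with lateral connections coordinating the choices of different cells. Troyer (1996) found a Lyapunov function for such learning with any fixed symmetric lateral weights, provided the activation dynamics has a unique attractor. He also located the stable equilibria at high gain. His stated goal was to decide whether these networks learn an interesting computation. A Lyapunov function leaves much of that question open, since learning may stop at a poor local minimum.

Global results are available for linear units, which extract principal components (Oja, 1982; Lipshutz & Lipshutz, 2026). For nonlinear rules the stable states have been described under structural assumptions on the inputs (Ocker & Buice, 2021). Networks with plastic lateral weights have been derived from semidefinite programs (Sengupta et al., 2018), and spiking circuits have been used to round solutions of such programs (Theilman et al., 2023). We know of no earlier constant factor guarantee for the categories learned by a Hebbian network that covers all stable states and arbitrary data.

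This paper asks how good a guarantee of this kind the lateral connections can provide. For unit length patterns in high dimension, the answer is a fraction \(2/\pi\) of the optimal score. Explicit lateral weights, chosen without seeing the data, come arbitrarily close to this fraction, and no monostable network with symmetric weights does asymptotically better. Unless P = NP, no polynomial time algorithm guarantees a larger constant either (Briët, Regev, & Saket, 2017).

Section 2 defines the model and the score, and Section 3 shows that uniform inhibition gives no constant guarantee. Section 4 presents the construction, and Section 5 relates it to earlier work on semidefinite programming. The matching upper bound is in Section 6. Sections 7 and 8 treat learning time and partitions into several categories. All proofs are in the Appendix.

## 2. MODEL AND NOTATION

An *environment* is a finite set of patterns \(x^\alpha\in\mathbb R^d\) with \(|x^\alpha|\le1\), presented with probabilities \(p^\alpha\). Angle brackets denote the average over patterns. The environment is *centered* if \(\langle x\rangle=0\). We write \(|\cdot|\) for the Euclidean norm and \(\|\cdot\|\) for the Frobenius norm.

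A *sigmoid* is a smooth odd bijection \(g:\mathbb R\to(-1,1)\) whose derivative is positive and bounded. The network has \(N\) output nodes, gain \(\kappa>0\), a lateral matrix \(T\), and an \(N\times d\) feedforward matrix \(W\) with rows \(w_i\). Given the afferent input \(a=Wx\), the activation dynamics is
\[
\dot y=-y+Tz+a,\qquad z_i=g(\kappa y_i). \tag{1}
\]
We call the network *admissible* if \(T\) is symmetric and, for each \(a\), eqn (1) has a globally attracting, linearly stable equilibrium. This is the setting of Troyer (1996), with outputs ranging over \((-1,1)\).

Let \(F(a)\) be the equilibrium output. Its derivative is
\[
F'(a)=(D^{-1}-T)^{-1},\qquad D=\operatorname{diag}\big(\kappa g'(\kappa y_i)\big).
\]
This matrix is symmetric, so \(F=\nabla\Psi\) for a smooth function \(\Psi\) with \(\Psi(0)=0\).

If \(T\) is negative semidefinite, the network is admissible at every gain, because the energy of Hopfield (1984) for (1) is then strictly convex in \(z\). In this case
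\[
0\prec F'\preceq D,\qquad 0\le\Psi(a)\le\sum_i|a_i|. \tag{2}
\]

The averaged Hebbian rule with decay is a gradient flow:
\[
\dot W=-W+\langle F(Wx)x^{\mathsf T}\rangle=-\nabla\Phi(W),\qquad \Phi(W)=\tfrac12\|W\|^2-\langle\Psi(Wx)\rangle. \tag{3}
\]
We call an equilibrium *stable* if the Hessian of \(\Phi\) there is positive semidefinite. This includes all local minima and all Lyapunov stable equilibria. Every stable equilibrium exhibited in our negative results is a local minimum.

A *category* is a set \(C\) of patterns. Let \(\chi_C\) equal \(1\) on \(C\) and \(-1\) elsewhere. The *score* of \(C\) and the best score are
\[
Q(C)=|\langle\chi_C\,x\rangle|^2,\qquad Q^*=\max_CQ(C)=\max_{|w|=1}\langle|w\cdot x|\rangle^2. \tag{4}
\]
This criterion comes from the model itself. In the high gain limit, \(-Q(C)/2\) is the value of Troyer's Lyapunov function for an isolated cell that detects \(C\).

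In a centered environment, \(\sqrt{Q(C)}\) equals \(2p^C(1-p^C)\) times the distance between the centroids of \(C\) and its complement, where \(p^C\) is the probability of \(C\). A high score thus means a balanced and well separated division. Computing \(Q^*\) is known as the little Grothendieck problem, and also as a robust form of principal component analysis (McCoy & Tropp, 2011).

Node \(i\) *detects* the category \(C_i=\{x:F_i(Wx)>0\}\).

## 3. AN EXAMPLE: UNIFORM INHIBITION

The Amari–Takeuchi connectivity is \(T_{ij}=-\lambda\) for all \(i,j\). The case \(\lambda=0\) describes independent cells.

**Proposition 1.** *Let \(T_{ij}=-\lambda\le0\), let \(N\) be even, and let \(g=\tanh\). For every gain and every \(d\ge9\), there is a centered environment of unit length patterns in \(\mathbb R^d\) with a linearly stable equilibrium at which*
\[
Q(C_i)\le\frac{4\ln d}{d}\,Q^*\qquad\text{for all }i.
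\]

At low gain the weights can decay to zero. At high gain the cells can lock onto a faint feature of the data. Once they are saturated, small weight changes hardly alter their outputs, and a much stronger feature goes unnoticed. A guarantee requires a network that stays sensitive to small changes after it has found a response.

## 4. A GUARANTEE FOR ALL STABLE EQUILIBRIA

We assign to each node a point \(u_i\) on the unit sphere of \(\mathbb R^r\), where \(r\ge2\). These points are unrelated to the input space. Write \(\operatorname{avg}\) for the average over nodes. The points form a *frame of mesh \(h\)* if:

- \(\operatorname{avg}u_i=0\) and \(\operatorname{avg}u_iu_i^{\mathsf T}=I/r\);
- a uniformly random index \(i\) can be coupled with a uniformly random unit vector \(u\) so that the angle between \(u_i\) and \(u\) is at most \(h\).

There is a constant \(k_r\ge1\) such that frames of mesh \(h=k_rN^{-1/(r-1)}\) exist whenever \(2^rr!\) divides \(N\). Indeed, the sphere can be cut into any number \(n\) of cells of equal area and diameter \(O_r(n^{-1/(r-1)})\) (Leopardi, 2009). Choose a point in each cell and take its images, with multiplicity, under all signed permutations of the coordinates.

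A *sphere network of rank \(r\)* is built from a frame of mesh \(h=k_rN^{-1/(r-1)}<1\). Its lateral weights are
\[
T_{ij}=J\Big(\frac rN\,u_i\cdot u_j-\delta_{ij}\Big),\qquad J=h^{-2}. \tag{5}
\]
It may have any sigmoid, and any gain satisfying
\[
\kappa\ge h^{1-r}\max\{(g^{-1})'(z):|z|\le1-h^{r+1}\}. \tag{6}
\]
For \(g=\tanh\), it suffices that \(\kappa\ge N^4\).

Let \(U\) be the matrix with rows \(u_i\). Then \(\Pi=(r/N)UU^{\mathsf T}\) is an orthogonal projection and \(T=-J(I-\Pi)\). Sphere networks are therefore admissible.

Let \(c_r\) be the mean absolute value of one coordinate of a random unit vector in \(\mathbb R^r\), and put \(\beta_r=(r-1)c_r^2\). If \(\Gamma_r\) is a standard Gaussian vector in \(\mathbb R^r\), then \(c_r=\sqrt{2/\pi}/\mathbb E|\Gamma_r|\). Hence
\[
\beta_2=\frac4{\pi^2},\qquad\beta_3=\frac12,\qquad\beta_r\ge\frac2\pi\Big(1-\frac1r\Big).
\]

**Theorem 1** (Guarantee Theorem). *Fix \(r\ge2\) and \(\varepsilon>0\). There is a constant \(K=K(r,\varepsilon)\) such that every sphere network of rank \(r\) with \(N\ge K\) has the following property. In every environment, of any dimension, every stable equilibrium of (3) satisfies*
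\[
\operatorname{avg}Q(C_i)\ \ge\ (\beta_r-\varepsilon)\,Q^*-\frac KN. \tag{7}
\]

For unit length patterns, averaging over \(w\) in (4) gives \(Q^*\ge c_d^2\ge2/(\pi d)\). So \(O_\varepsilon(d)\) nodes suffice to make the mean score at least \((2/\pi-\varepsilon)Q^*\), however many patterns there are.

For \(r=2\) one can take equally spaced angles \(\theta_i\) and \(k_2=\pi\). Then (5) describes a ring with interactions proportional to \(\cos(\theta_i-\theta_j)\), together with self-inhibition. The cosine profile is that of the orientation tuning model of Ben-Yishai, Bar-Or, and Sompolinsky (1995). This ring already attains the constant \(4/\pi^2\).

We sketch the reason for (7). Put
\[
V=U^{\mathsf T}W/N,\qquad b=U^{\mathsf T}a/N=Vx,\qquad v=rU^{\mathsf T}z/N. \tag{8}
\]
The lateral weights force \(z_i\approx u_i\cdot v\). The vector \(v\) grows until the nodes in two small opposite caps saturate, which gives \(v\approx b/|b|\). Its length is then fixed, but it remains free to rotate. The weaker the input \(b\), the more easily a perturbation rotates it.

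Suppose that \(v=b/|b|\) exactly, and let \(w\) attain the maximum in (4). Stability against adding multiples of \(w\) to the rows of \(V\) requires
\[
\frac{r-1}{r^2}\Big\langle\frac{(w\cdot x)^2}{|b|}\Big\rangle\le1.
\]
By Cauchy–Schwarz, \(\langle|b|\rangle\ge(r-1)Q^*/r^2\). Each node then divides the vectors \(b\) by the hyperplane orthogonal to \(u_i\). At equilibrium the mean score of these divisions is at least \(r^2c_r^2\langle|b|\rangle\ge\beta_rQ^*\).

## 5. RELATION TO SEMIDEFINITE PROGRAMMING

The idealized system just described seeks to maximize
\[
\sum_{\alpha,\alpha'}p^\alpha p^{\alpha'}(x^\alpha\cdot x^{\alpha'})(v^\alpha\cdot v^{\alpha'})
\]
over unit vectors \(v^\alpha\in\mathbb R^r\). This is the rank \(r\) form (Burer & Monteiro, 2003) of the semidefinite relaxation of (4).

Both halves of the idealized argument have known counterparts. Montanari (2016) and Mei et al. (2017) showed that local maxima of such low rank problems are nearly optimal. Division by a random hyperplane is the rounding method of Goemans and Williamson (1995), and the factor \(2/\pi\) is due to Rietz (1974) and Nesterov (1998).

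The new point in Theorem 1 is that the equations (1) and (3), for a finite network that does not depend on the data, carry out both the relaxation and the rounding. It is not enough to approximate the map \(b\mapsto b/|b|\) uniformly. A piecewise constant approximation has zero derivative almost everywhere, and can turn poor saddle points into attractors. This is the mechanism of Troyer's ghost attractor theorem. We need a nearly sharp lower bound on \(F'\) at every input. The choice \(J=h^{-2}\) makes the saturated caps small, yet keeps many nodes in them once \(|b|\) is large compared with \(1/N\).

## 6. A BARRIER FOR ALL LATERAL CONNECTIONS

One might hope to improve on \(2/\pi\) with other lateral weights, or with exponentially many nodes. The next theorem rules this out without any complexity assumption.

**Theorem 2** (Barrier Theorem). *For each \(d\ge3\) there is a centered environment of unit length patterns in \(\mathbb R^d\) with the following property. For every admissible network, of any size, \(\Phi\) has a local minimum at which*
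\[
Q(C_i)\le\frac2\pi\,\frac{d-1}{d-2}\,Q^*\qquad\text{for all }i.
\]
*Moreover, there is a nonempty open set of initial weights all of whose limit points satisfy this bound.*

The environment consists of a nearly uniform sphere and an independent binary coordinate. The binary coordinate defines a very good category, but its variance is slightly smaller than that of the other coordinates. Any state that ignores it, and is stable within the spherical coordinates, turns out to be stable in the binary coordinate as well. The sphere is the classical extremal example of Grothendieck (1953). The comparison with a single discrete coordinate is familiar from hardness proofs (Khot & Naor, 2013).

Define the *guarantee* of a network in dimension \(d\) as the infimum of \(\operatorname{avg}Q(C_i)/Q^*\) over all environments of unit length patterns in \(\mathbb R^d\) and all stable equilibria. Let \(\rho_d\) be the supremum of the guarantees of admissible networks. Theorems 1 and 2 give the following.

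**Corollary.** *For all \(d\ge3\),*
\[
\frac2\pi\ \le\ \rho_d\ \le\ \frac2\pi\,\frac{d-1}{d-2}.
\]
*The same bounds hold if a network is judged by its best node instead of its average node.*

## 7. LEARNING TIME

Theorem 1 does not limit the time spent near saddle points. Weak synaptic noise supplies such a limit. Consider
\[
dW=-\nabla\Phi(W)\,dt+\sqrt{2\tau}\,d\mathcal B, \tag{9}
\]
where \(\mathcal B\) is a matrix of independent Brownian motions. Let the initial weights be independent centered Gaussians of variance \(\tau\).

**Theorem 3.** *The constant \(K\) in Theorem 1 can be chosen so that the following also holds for the same networks, in every environment in \(\mathbb R^d\). Let \(0<\tau\le1/(N^2d)\) and \(t_*\ge N^2/\tau\). Stop (9) at an independent time chosen uniformly from \([0,t_*]\). Then*
\[
\mathbb E\operatorname{avg}Q(C_i)\ \ge\ (\beta_r-\varepsilon)\,Q^*-\frac KN.
\]

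Thus time \(N^4d\) suffices. For unit length patterns, the expected mean score reaches \((2/\pi-\varepsilon)Q^*\) in time \(O_\varepsilon(d^5)\). The bound is independent of the gain and of the number of patterns.

## 8. PARTITIONS INTO SEVERAL CATEGORIES

Competitive learning usually aims at more than two categories. Fix label vectors \(\ell_1,\dots,\ell_k\in\mathbb R^m\), not all equal. Score an assignment \(\sigma\) of labels to patterns by
\[
Q_\ell(\sigma)=\big\|\langle\ell_{\sigma(x)}x^{\mathsf T}\rangle\big\|^2,\qquad Q_\ell^*=\max_\sigma Q_\ell(\sigma).
\]
These are the kernel clustering criteria. The labels \(\pm1\) give (4). Orthonormal labels give \(\sum_j(p^{C_j})^2|x^{C_j}|^2\), where \(x^{C_j}\) is the centroid of the \(j\)th category. Up to the factor \(-1/2\), this is the input dependent term of Troyer's Lyapunov function for a partition.

Let \(R\) be the radius of the smallest ball containing the labels, and put
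\[
G=\max_{\|A\|=1}\Big(\mathbb E\max_j\ \ell_j\cdot A\Gamma_m\Big)^2, \tag{10}
\]
where \(A\) ranges over \(m\times m\) matrices. Fix a maximizer \(A\). Any list \(\mathbf i=(i_1,\dots,i_m)\) of nodes defines an assignment by a winner-take-all readout:
\[
\sigma_{\mathbf i}(x)\in\arg\max_j\ \ell_j\cdot Az_{\mathbf i},\qquad z_{\mathbf i}=(z_{i_1},\dots,z_{i_m}). \tag{11}
\]
The readout does not depend on the environment and takes no part in learning.

**Theorem 4.** *Let \(m\ge1\) and \(\varepsilon>0\).*

*(a) There are \(r\) and \(K\) such that every sphere network of rank \(r\) with \(N\ge K\) has the following property. For all labels in \(\mathbb R^m\), all centered environments and all stable equilibria,*
\[
N^{-m}\sum_{\mathbf i}Q_\ell(\sigma_{\mathbf i})\ \ge\ \Big(\frac G{R^2}-\varepsilon\Big)Q_\ell^*-\frac{KR^2}N.
\]

*(b) For each set of labels there is a centered environment in which every admissible network has a local minimum of \(\Phi\) with the following property. Every assignment \(\sigma\) that is a function of the output vector satisfies \(Q_\ell(\sigma)\le(G/R^2+\varepsilon)Q_\ell^*\).*

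One learned representation therefore serves all these criteria at once. Khot and Naor (2013) showed that \(G/R^2\) is achieved by semidefinite programming and that any larger constant is Unique Games hard. The readout (11) is their rounding rule, and the label distribution used to prove (b) is also theirs.

For \(k\ge3\) orthonormal labels, \(R^2=1-1/k\), and the propeller theorem (OpenAI, 2026; Heilman, 2026) states that \(G=9/(8\pi)\). The sharp constant is then \(9k/(8\pi(k-1))\). It is attained by choosing three nodes at random and classifying each pattern by the most active of them.

## 9. DISCUSSION

Lateral connections are usually introduced into Hebbian models to make cells differ from one another, or to arrange them in a map. The results above identify another function: they can eliminate all poor local minima. With the same learning rule, the guarantee tends to zero under uniform inhibition, is nearly \(4/\pi^2\) or more on a cosine ring, and approaches the optimal value \(2/\pi\) on spheres of growing dimension.

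This comes at the cost of binary outputs. Sphere networks have strong self-inhibition and violate the hypothesis of Troyer's saturation theorem. Most of their nodes give graded responses, and categories are read from the signs.

The results have three limitations. The lateral weights (5) are large and precisely balanced. We have treated the averaged learning rule, without learned thresholds. Finally, Theorem 2 shows that states no better than the barrier attract an open set of initial weights, but it does not estimate how likely they are to be reached.

## NOMENCLATURE

- \(a,\ z\): afferent input and output vectors
- \(b,\ v,\ V\): projected input, output and weights, eqn (8)
- \(\beta_r\): guarantee constant at rank \(r\)
- \(C_i\): category detected by node \(i\)
- \(F,\ \Psi\): equilibrium response and its potential
- \(\Phi\): energy on weight space
- \(\Gamma_n\): standard Gaussian vector in \(\mathbb R^n\)
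- \(G,\ R\): Gaussian value and radius of a set of labels
- \(h,\ J,\ \kappa\): mesh, lateral strength and gain
- \(Q,\ Q^*\): score and best score
- \(u_i,\ U,\ \Pi\): frame, its matrix, and the projection onto the range of \(U\)

## APPENDIX

We repeatedly use the second derivative of \(\Phi\) in the direction of a matrix \(Y\):
\[
\partial_Y^2\Phi=\|Y\|^2-\big\langle(Yx)^{\mathsf T}F'(Wx)\,Yx\big\rangle. \tag{A1}
\]

### A1. Proof of Proposition 1

Suppose first that \(\kappa<d\). Take the \(2d\) signed coordinate vectors as equally likely patterns. At the equilibrium \(W=0\), eqns (2) and (A1) give \(\partial_Y^2\Phi\ge(1-\kappa/d)\|Y\|^2\). Every \(C_i\) is empty and has score \(|\langle x\rangle|^2=0\).

Now let \(\kappa\ge d\), and put \(\theta^2=2\ln\kappa/\kappa\le1/2\). Take the four equally likely patterns
\[
(\pm\theta,\ \pm\sqrt{1-\theta^2},\ 0,\dots,0).
\]
Since \(\tanh(\ln\kappa)>1/2\), the equation \(s=\tanh(\kappa\theta^2s)\) has a solution \(s\in(1/2,1)\). Set \(w_i=(\pm s\theta,0,\dots,0)\), using each sign for half of the nodes.

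The outputs \(z_i=\pm s\operatorname{sgn}x_1\) sum to zero. They therefore produce no lateral input and solve the equilibrium equations of (1). Also \(\langle z_ix\rangle=w_i\), so \(W\) is an equilibrium of (3). By (2),
\[
F'\preceq\kappa(1-s^2)I\preceq4\kappa e^{-2\kappa\theta^2s}I\preceq(4/\kappa)I,
\]
so (A1) is positive definite. Finally, \(Q(C_i)=\theta^2\) and \(Q^*\ge1-\theta^2\ge1/2\). The ratio is at most \(4\ln\kappa/\kappa\le4\ln d/d\). ∎

### A2. The Response of a Sphere Network

**Lemma 1.** *Fix \(r\ge2\) and \(\eta\in(0,1)\). There is a constant \(K_0=K_0(r,\eta)\) such that the following holds for every sphere network of rank \(r\) with \(N\ge K_0\). Let \(a\in[-2,2]^N\) and \(z=F(a)\), define \(b\) and \(v\) by (8), and put \(\delta=K_0/N\). Then*

*(a) \(|v|\le1+\eta\);*

*(b) \(\big|\,u_i\cdot b-|b|z_i\,\big|\le\eta|b|+\delta\) for all \(i\);*

*(c) \(\displaystyle\operatorname{tr}\big(\Pi F'(a)\big)\ge\frac{(1-\eta)(r-1)}{r(|b|+\delta)}\).*

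**Proof.** The symbols \(o(\cdot)\) and \(O(\cdot)\) refer to \(h\to0\) with \(r\) and \(\eta\) fixed. They are uniform in \(a\), the frame, the sigmoid and the gain. Put \(\gamma=h^{r+1}\), so that \(J\gamma=h^{r-1}=O(1/N)\).

*Step 1: the equilibrium equations.* By (1) and (5),
\[
z_i+\frac{g^{-1}(z_i)}{\kappa J}=t_i,\qquad\text{where }t_i=u_i\cdot v+\frac{a_i}J.
\]
Let \(f\) be the inverse of the function on the left, so that \(z_i=f(t_i)\). Put
\[
q(t)=t-f(t)=\frac{g^{-1}(f(t))}{\kappa J}.
\]
Then \(q\) is odd, \(0<q'<1\), and \(|f(t)|\le\min(|t|,1)\).

If \(|f(t)|\le1-\gamma\), condition (6) gives \(|q(t)|\le\gamma\) and \(q'(t)\le\gamma\). Otherwise \(|q(t)|<|t|-1+\gamma\). Hence
\[
(|t|-1)_+\le|q(t)|\le(|t|-1)_++\gamma,\qquad q'(t)\le\gamma\ \text{ if }|t|\le1-\gamma. \tag{A2}
\]
Multiply \(z_i=t_i-q(t_i)\) by \(u_i\) and average. The terms \(v/r\) cancel, leaving
\[
b=J\operatorname{avg}q(t_i)u_i. \tag{A3}
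\]

*Step 2: the size of the saturated caps.* Write \(v=|v|e\) with \(|e|=1\). Define \(\vartheta_i,\varphi\in[0,\pi/2]\) by
\[
\cos\vartheta_i=|u_i\cdot e|,\qquad\cos\varphi=\frac{1+2h^2}{\max(|v|,\,1+2h^2)},
\]
and put \(\varphi_0=(\varphi-h)_+\).

If \(u_i\cdot e\ge0\), then \(t_i\ge|v|\cos\vartheta_i-2h^2\ge-1\), and (A2) gives \(q(t_i)\ge(\cos\vartheta_i-\cos\varphi)_+-\gamma\). Using oddness for the other nodes, we obtain for every \(i\)
\[
q(t_i)\,u_i\cdot e\ge(\cos\vartheta_i-\cos\varphi)_+\cos\vartheta_i-\gamma.
\]
The right side is nonincreasing in \(\vartheta_i\).

For a uniform unit vector, the corresponding angle \(\vartheta\) has density \(\omega\sin^{r-2}\vartheta\) on \([0,\pi/2]\), where \(\omega\) depends only on \(r\). The frame coupling gives \(|\vartheta_i-\vartheta|\le h\). Taking the inner product of (A3) with \(e\) therefore yields
\[
\frac{|b|}J+\gamma\ge\omega\int_0^{\varphi_0}\big(\cos(\vartheta+h)-\cos\varphi\big)\cos(\vartheta+h)\sin^{r-2}\vartheta\,d\vartheta.
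\]
Since \(|b|\le2\), the left side tends to zero. This forces \(\varphi=o(1)\). Hence \(|v|\le1+o(1)\), which proves (a).

All angles in the integral are now \(o(1)\). When \(\varphi_0>0\), we have \(\varphi^2-(\vartheta+h)^2\ge\varphi_0^2-\vartheta^2\) on the range of integration. Thus
\[
\frac{|b|}J+\gamma\ge(1-o(1))\,\frac\omega2\int_0^{\varphi_0}(\varphi_0^2-\vartheta^2)\vartheta^{r-2}d\vartheta=(1-o(1))\frac{\omega\,\varphi_0^{r+1}}{r^2-1}. \tag{A4}
\]

Let \(\mathcal S=\{i:|t_i|>1-\gamma\}\). If \(i\in\mathcal S\), then \(|v|\cos\vartheta_i>1-3h^2\), and so \(\cos\vartheta_i>\cos\varphi-5h^2\). On the other hand, for small \(h\),
\[
\cos\varphi-\cos(\varphi+4h)\ge2\sin^2(2h)\ge5h^2.
\]
Consequently
\[
i\in\mathcal S\quad\Longrightarrow\quad\vartheta_i<\varphi+4h\ \text{ and }\ |v|=1+o(1). \tag{A5}
\]

*Step 3: the direction of the response.* For \(i\notin\mathcal S\) we have \(|q(t_i)|\le\gamma\). For \(i\in\mathcal S\), the sign of \(t_i\) is that of \(u_i\cdot e\), so (A5) gives \(q(t_i)u_i=|q(t_i)|(v+o(1))\). Put \(Z=(J/N)\sum_{i\in\mathcal S}|q(t_i)|\). Then (A3) becomes
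\[
b=Z(v+o(1))+O(1/N).
\]
Either \(Z=0\) or \(|v|=1+o(1)\). In both cases \(|b|=Z(1+o(1))+O(1/N)\), and hence
\[
b=|b|v+o(1)|b|+O(1/N).
\]
Since \(|t_i|\le1+o(1)\), eqn (A2) also gives \(z_i-u_i\cdot v=a_i/J-q(t_i)=o(1)\). This proves (b).

*Step 4: the derivative of the response.* Let \(M=r\operatorname{avg}q'(t_i)u_iu_i^{\mathsf T}\), so that \(0\prec M\prec I\). Vary \(a\) in a direction \(U\zeta\), with \(\zeta\in\mathbb R^r\). The resulting variation of \(v\) is \(\dot v=(r/N)U^{\mathsf T}F'U\zeta\). Differentiating (A3) gives \(\zeta=JM(\dot v+\zeta/J)\). It follows that
\[
\operatorname{tr}(\Pi F')=\operatorname{tr}(M^{-1}-I)/J.
\]
Complete \(e\) to an orthonormal basis with \(e_1,\dots,e_{r-1}\), and let \(\mu\) be the mean of the numbers \(e_j^{\mathsf T}Me_j\). We have \(M^{-1}\succ I\) and \(e_j^{\mathsf T}M^{-1}e_j\ge1/(e_j^{\mathsf T}Me_j)\). Convexity of the reciprocal then gives
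\[
\operatorname{tr}(\Pi F')\ge\frac{(r-1)(1-\mu)}{J\mu}. \tag{A6}
\]
By (A2), (A5) and the frame coupling,
\[
\frac{r-1}r\,\mu=\operatorname{avg}q'(t_i)\sin^2\vartheta_i\le\gamma+\omega\int_0^{\varphi+5h}(\vartheta+h)^r\,d\vartheta\le\gamma+\frac{\omega(\varphi_0+7h)^{r+1}}{r+1}.
\]
Now \((\varphi_0+7h)^{r+1}\le(1+\eta/2)\varphi_0^{r+1}+O(h^{r+1})\). Comparison with (A4) shows that, for small \(h\),
\[
J\mu\le(1+\eta)\,r|b|+O(1/N).
\]
In particular \(\mu=o(1)\), so \((1-\mu)/(1+\eta)\ge1-\eta\) for small \(h\). Substitution in (A6) proves (c). ∎

### A3. A General Inequality and the Proofs of Theorems 1 and 4(a)

Given an environment, put
\[
S=\max_{\|B\|=1}\langle|Bx|\rangle^2\le1.
\]
The matrix \(B\) may have any number of rows. Since \(|Bx|=|(B^{\mathsf T}B)^{1/2}x|\), \(d\) rows suffice. Fix a maximizer \(B\), and define
\[
H(W)=1-\frac1r\big\langle\operatorname{tr}(\Pi F'(Wx))\,|Bx|^2\big\rangle\le1.
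\]
Let \(B_l\) be the rows of \(B\), regarded as column vectors, and let \(n_1,\dots,n_r\) be an orthonormal basis of the range of \(\Pi\). By (A1),
\[
H=\frac1r\sum_{j,l}\partial^2_{n_jB_l^{\mathsf T}}\Phi.
\]
Thus *\(H\) is a convex combination of second derivatives of \(\Phi\) along unit directions that do not depend on \(W\).*

Let the labels lie in the unit ball of \(\mathbb R^m\). For any assignment, there is a matrix \(B'\) of unit norm with
\[
\|\langle\ell_\sigma x^{\mathsf T}\rangle\|=\langle\ell_\sigma\cdot B'x\rangle\le\langle|B'x|\rangle.
\]
Hence \(Q_\ell^*\le S\).

Let \(\|A\|=1\), and let \(\bar Q(W)\) be the mean of \(Q_\ell(\sigma_{\mathbf i})\) over all lists \(\mathbf i\) in (11). Put
\[
c=\mathbb E\max_j\ \ell_j\cdot A\zeta,
\]
where \(\zeta_1,\dots,\zeta_m\) are independent copies of one coordinate of a random unit vector in \(\mathbb R^r\). Then \(0\le c\le r^{-1/2}\).

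**Lemma 2.** *Given \(r\), \(m\) and \(\varepsilon>0\), there is a constant \(K_1\) such that the following holds for every sphere network of rank \(r\) with \(N\ge K_1\). Whenever all \(|w_i|\le2\),*
\[
\bar Q(W)\ge\nu S\,(1+H(W))-\frac{K_1}N-\frac{K_1\|\nabla\Phi(W)\|}{\sqrt N}. \tag{A7}
\]
*Here \(\nu\in[0,1]\) does not depend on \(W\), and \(\nu\ge(r-1)c^2-\varepsilon\).*

**Proof.** Choose \(\eta\in(0,1)\) with \((1+7\sqrt{mr})\eta\le\varepsilon\), and put
\[
\theta=\frac{(1-\eta)(r-1)}{r^2},\qquad\nu=r^2\theta\,c\,(c-7\sqrt m\,\eta)_+.
\]
This \(\nu\) satisfies the stated bounds. If \(\nu=0\) there is nothing to prove, so assume \(\nu>0\). Take \(N\) large enough that \(h\le\eta\) and Lemma 1 applies. Its hypothesis holds for \(a=Wx\).

*The projected input is large.* By the arithmetic–geometric mean inequality and Lemma 1(c),
\[
2\theta\sqrt S\,|Bx|\le\frac{\theta^2S|Bx|^2}{|b|+\delta}+|b|+\delta\le\frac{\theta S}r\operatorname{tr}(\Pi F')|Bx|^2+|b|+\delta.
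\]
Averaging over patterns gives
\[
\langle|b|\rangle\ge\theta S(1+H)-\delta. \tag{A8}
\]

*The projected weights are small.* By (3) and (8),
\[
U^{\mathsf T}\nabla\Phi/N=V-\langle vx^{\mathsf T}\rangle/r.
\]
The left side has norm at most \(\|\nabla\Phi\|/\sqrt N\), and \(\|V\|\le2\). Take the inner product with \(V\) and use Lemma 1(a):
\[
\|V\|^2\le\frac{1+\eta}r\langle|b|\rangle+\frac{2\|\nabla\Phi\|}{\sqrt N}. \tag{A9}
\]

*The readout.* Let \(U_{\mathbf i}\) have rows \(u_{i_1},\dots,u_{i_m}\), and put \(Y_{\mathbf i}=AU_{\mathbf i}V\). By the first frame property and the independence of the indices, the mean of \(\|Y_{\mathbf i}\|^2\) is \(\|V\|^2/r\).

By Lemma 1(b), the vectors \(Y_{\mathbf i}x=AU_{\mathbf i}b\) and \(|b|Az_{\mathbf i}\) differ by at most \(\sqrt m(\eta|b|+\delta)\). The rule (11) therefore gives
\[
\ell_{\sigma_{\mathbf i}(x)}\cdot Y_{\mathbf i}x\ge\max_j\ \ell_j\cdot AU_{\mathbf i}b-2\sqrt m(\eta|b|+\delta).
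\]
By the frame coupling, the mean over \(\mathbf i\) of the maximum is at least \((c-\sqrt m\,h)|b|\).

For every real \(t\), completing the square gives
\[
Q_\ell(\sigma_{\mathbf i})\ge2t\langle\ell_{\sigma_{\mathbf i}}\cdot Y_{\mathbf i}x\rangle-t^2\|Y_{\mathbf i}\|^2.
\]
Take \(t=r^2c\), average over \(\mathbf i\), and use (A9) and \(c\le1\):
\[
\bar Q\ge r^2c\,(c-7\sqrt m\,\eta)\langle|b|\rangle-4r^2\sqrt m\,\delta-\frac{2r^3\|\nabla\Phi\|}{\sqrt N}.
\]
Inserting (A8) proves (A7). ∎

At a stable equilibrium we have \(|w_i|=|\langle z_ix\rangle|\le1\), \(\nabla\Phi=0\) and \(H\ge0\). Lemma 2 then gives
\[
\bar Q\ge\big((r-1)c^2-\varepsilon\big)Q_\ell^*-K_1/N. \tag{A10}
\]

**Proof of Theorem 1.** Take \(m=1\), \(A=1\) and the labels \(\pm1\), with ties resolved in favor of \(-1\). Then \(c=c_r\) and \(\bar Q=\operatorname{avg}Q(C_i)\), so (A10) is (7). ∎

**Proof of Theorem 4(a).** In a centered environment, translating the labels changes neither the scores, nor \(G\), nor the readout. After translating and rescaling, we may assume that the smallest ball containing the labels is the unit ball. By (A10), it remains to show that \((r-1)c^2\to G\) as \(r\to\infty\), uniformly in the labels.

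Take \(m\) independent copies of \(\Gamma_r\). Let \(\Gamma_m\) consist of their first coordinates, and let \(\zeta\) consist of the first coordinates of their normalizations. The entries of \(\Gamma_m-\sqrt r\,\zeta\) are independent and centered, with variance \(2-2\mathbb E|\Gamma_r|/\sqrt r\). Since \(\|A\|=1\),
\[
\big|\sqrt G-\sqrt r\,c\big|\le\mathbb E\big|A(\Gamma_m-\sqrt r\,\zeta)\big|\le\Big(2-\frac{2\mathbb E|\Gamma_r|}{\sqrt r}\Big)^{1/2}\longrightarrow0.\qquad∎
\]

### A4. Proofs of Theorems 2 and 4(b)

*The environment.* Normalize the labels as above. The center of a smallest enclosing ball lies in the convex hull of the points on its boundary. Hence there is a random label \(\Lambda\) with \(|\Lambda|=1\) and \(\mathbb E\Lambda=0\). Its covariance \(\Sigma\) has trace one.

Put \(\xi'=\Sigma^{-1/2}\Lambda\), with the inverse taken on the range of \(\Sigma\). Then \(\xi'\) is centered, has covariance at most \(I\), and determines \(\Lambda\).

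Let \(\xi\) be \(\sqrt n\) times a uniformly chosen member of a frame of mesh \(h\) in \(\mathbb R^n\), independent of \(\xi'\). Here \(n\ge2\), and this frame is unrelated to the network. For \(0<s<1\), take the patterns
\[
x=(\xi,\ s\xi')/L,
\]
where \(L\) is the largest length of the numerator. This environment is centered. Assigning the label \(\Lambda\) shows that
\[
Q_\ell^*\ge s^2\|\Sigma^{1/2}\|^2/L^2=s^2/L^2. \tag{A11}
\]

*Assignments that ignore \(\xi'\).* Suppose that \(\sigma\) depends only on \(\xi\). Then \(\langle\ell_\sigma\xi'^{\mathsf T}\rangle=0\). For some \(m\times n\) matrix \(B'\) of unit norm, the frame coupling gives
\[
\|\langle\ell_\sigma\xi^{\mathsf T}\rangle\|\le\big\langle\max_j\ \ell_j\cdot B'\xi\big\rangle\le\sqrt n\left(\frac{\mathbb E\max_j\ell_j\cdot B'\Gamma_n}{\mathbb E|\Gamma_n|}+h\right).
\]
The vector \(B'\Gamma_n\) has the law of \((B'B'^{\mathsf T})^{1/2}\Gamma_m\), so the numerator is at most \(\sqrt G\). Together with (A11), this gives
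\[
\frac{Q_\ell(\sigma)}{Q_\ell^*}\le\frac n{s^2}\left(\frac{\sqrt G}{\mathbb E|\Gamma_n|}+h\right)^2.
\]
The Gaussian Poincaré inequality, which is strict for nonaffine functions, gives \((\mathbb E|\Gamma_n|)^2>n-1\). We can therefore fix \(s\) near \(1\) and \(h\) near \(0\) so that
\[
Q_\ell(\sigma)\le G\,\frac n{n-1}\,Q_\ell^*\quad\text{whenever \(\sigma\) depends only on \(\xi\).} \tag{A12}
\]

*Stable states that ignore \(\xi'\).* Take any admissible network, and split \(W=(W_1,W_2)\) according to the two parts of the input. Since \(F\) is bounded, \(\Phi(W_1,0)\to\infty\) as \(\|W_1\|\to\infty\). This function attains its minimum \(\Phi_0\) on a nonempty compact set \(\mathcal M\).

Let \(W_1\in\mathcal M\). Apply (A1) to the direction whose \(l\)th column is a unit vector \(e\in\mathbb R^N\), with \(l\le n\), and whose other columns vanish. Minimality gives
\[
\langle\xi_l^2\,e^{\mathsf T}F'e\rangle\le L^2.
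\]
Average over \(l\). Because \(|\xi|^2=n\) for every pattern, we obtain
\[
\langle F'\rangle\preceq L^2I.
\]
At \(W_2=0\), the matrix \(F'\) is independent of \(\xi'\). Hence, for a direction \(Y\) in the second block,
\[
\partial_Y^2\Phi\ge\|Y\|^2-s^2\langle|Y\xi'|^2\rangle\ge(1-s^2)\|Y\|^2.
\]
Independence also gives \(\nabla_{W_2}\Phi(W_1,0)=0\) for every \(W_1\).

Put \(s_0=(1-s^2)/2\). By continuity, there is \(\epsilon_0>0\) such that the Hessian in \(W_2\) is at least \(s_0I\) throughout
\[
\mathcal N=\{W:\operatorname{dist}(W_1,\mathcal M)\le\epsilon_0,\ \|W_2\|\le\epsilon_0\}.
\]
On \(\mathcal N\) it follows that
\[
\Phi(W)\ge\Phi(W_1,0)+\tfrac12s_0\|W_2\|^2,\qquad\frac d{dt}\|W_2\|^2\le-2s_0\|W_2\|^2.
\]
The first inequality shows that every point of \(\mathcal M\times\{0\}\) is a local minimum. It also shows that \(\min_{\partial\mathcal N}\Phi>\Phi_0\). The points of \(\mathcal N\) with \(\Phi<\min_{\partial\mathcal N}\Phi\) thus form a nonempty, open, forward invariant set. By the second inequality, all limit points of trajectories in this set have \(W_2=0\).

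Whenever \(W_2=0\), the output depends only on \(\xi\), so (A12) applies. Taking \(n\) large proves Theorem 4(b).

For Theorem 2, use the labels \(\pm1\) and \(n=d-1\). Then \(G=2/\pi\) and \(\xi'=\pm1\), and all patterns have unit length. ∎

### A5. Proof of Theorem 3

We show that the terms \(H\) and \(\nabla\Phi\) in (A7) are harmless on average. The use of time averaged Fisher information follows Balasubramanian et al. (2022).

Let \(\varrho_t\) be the density of \(W(t)\), and let \(\varrho_\infty\) be the probability density proportional to \(e^{-\Phi/\tau}\). Put
\[
\mathcal I_t=\int\big\|\nabla\log(\varrho_t/\varrho_\infty)\big\|^2\varrho_t.
\]
The function \(\Phi\) is smooth, and its Hessian is bounded by (2). The entropy dissipation identity (Bakry, Gentil, & Ledoux, 2014, Section 5.2) states that the relative entropy \(\mathrm{KL}(\varrho_t|\varrho_\infty)\) decreases at the rate \(\tau\mathcal I_t\). Hence
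\[
\tau\int_0^{t_*}\mathcal I_t\,dt\le\mathrm{KL}(\varrho_0|\varrho_\infty).
\]

The ratio \(\varrho_\infty/\varrho_0\) is proportional to \(e^{\langle\Psi\rangle/\tau}\). By (2),
\[
0\le\langle\Psi\rangle\le\sum_i|w_i|\le\sum_i\big(1+|w_i|^2/4\big).
\]
It follows that
\[
\mathrm{KL}(\varrho_0|\varrho_\infty)\le\log\int e^{\langle\Psi\rangle/\tau}\varrho_0\le N\Big(\frac1\tau+\frac d2\ln2\Big)\le\frac{2N}\tau.
\]
Since \(t_*\ge N^2/\tau\), the time average \(\bar{\mathcal I}\) satisfies \(\tau\bar{\mathcal I}\le2/N\).

Fix a time with \(\mathcal I_t<\infty\) and a unit direction \(Y\). Put \(\psi=\partial_Y\log(\varrho_t/\varrho_\infty)\). The density \(\varrho_t\) has finite second moment and \(\nabla\Phi\) grows linearly, so we may integrate by parts:
\[
\mathbb E\,\partial_Y^2\Phi=\mathbb E\Big[\frac{(\partial_Y\Phi)^2}\tau-\psi\,\partial_Y\Phi\Big]. \tag{A13}
\]
The right side is at least \(-\tau\mathbb E\psi^2/4\). Because the directions that define \(H\) are fixed, this gives \(\mathbb EH\ge-\tau\mathcal I_t/4\).

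The left side of (A13) is at most \(1\), since \(F'\succ0\). Using \(\psi\,\partial_Y\Phi\le(\partial_Y\Phi)^2/(2\tau)+\tau\psi^2/2\), we get
\[
\mathbb E(\partial_Y\Phi)^2\le2\tau+\tau^2\mathbb E\psi^2.
\]
Sum this over the \(Nd\) coordinate directions, and average both estimates over time. At the random stopping time,
\[
\mathbb EH\ge-\frac1{2N},\qquad\mathbb E\|\nabla\Phi\|^2\le2\tau Nd+\tau^2\bar{\mathcal I}\le\frac4N. \tag{A14}
\]

It remains to remove the restriction \(|w_i|\le2\). By variation of constants, \(w_i(t)\) is the sum of a centered Gaussian vector with covariance \(\tau I\) and the vector
\[
\int_0^te^{-(t-t')}\langle z_ix\rangle\,dt',
\]
which has length at most \(1\). By Markov's inequality, the probability that some \(|w_i|>2\) is at most \(Nd\tau\le1/N\). On that event the right side of (A7) is at most \(2\), while \(\bar Q\ge0\).

Take the labels \(\pm1\) in (A7), take expectations, and use (A14):
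\[
\mathbb E\operatorname{avg}Q(C_i)\ge\nu S-\frac{3K_1+3}N\ge(\beta_r-\varepsilon)\,Q^*-\frac{3K_1+3}N.\qquad∎
\]
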